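# A Sharp Threshold for Low-Speed Creep Through Reduced-Order Safety Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certificates for reduced-order safety filters ask for a small barrier gain $\alpha$, yet they bound the constraint violation by a multiple of $1/\alpha$. We determine when this growth is real. We consider smooth nonlinear systems that start from rest, have a fixed stable tracking controller with at least two command inputs, and must avoid a compact regular boundary. Their behavior at a small speed limit $U$ is governed by one frequency-domain coefficient $c_*$. If $c_*>0$, joystick oscillations that the filter never modifies make the system creep into the obstacle. Up to a fixed depth, the worst violation is then $c_*U^2/\alpha$, within a factor of about two and an additive $O(U)$. Adding $c|u|^2$ to the barrier constraint, where $u$ is the command, makes the violation $O(U)$ uniformly in $\alpha$ if $c>c_*$, and fails to do so if $c<c_*$. For a ball and a linear velocity tracker with symmetric transfer matrix, the standard filter has such a uniform bound exactly when the tracker is negative imaginary. Otherwise, small gains let the operator come arbitrarily close to the center of the ball.

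## I. Introduction

Control barrier functions (CBFs) [1] are often applied to robots through a reduced-order model (ROM). A filter modifies the operator's velocity command, and an existing controller makes the full-order model (FOM) track the result [2]. Cohen, Csomay-Shanklin, Compton, Molnar and Ames [3] certify this architecture with simulation functions.

Their theorem pulls the barrier gain $\alpha$ in two directions. Its hypothesis bounds $\alpha$ from above, and for black-box trackers they advise starting with a very small gain. Its conclusion concerns a safe set inflated in proportion to $1/\alpha$. Is this inflation an artifact of the proof, or can a more cautious gain let the operator go deeper into the obstacle?

The same factor $1/\alpha$ appears in [2, Cor. 1]. If the command may vary arbitrarily within a speed limit $U$, the tracking error is of order $U$. Estimates based on its size then bound the violation of a margin-free filter by $O(U/\alpha)$. Later work computes margins from rollouts of the FOM [4], transfers certificates between systems [5], composes them across layers [6], and lifts them under time-scale separation [7]. These works give sufficient conditions for safety and do not decide our question.

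In this paper, we show that both answers occur, and we compute the coefficient $c_*$ that separates them. For smooth FOMs with stable trackers, started from rest and commanded at low speed, we replace $O(U/\alpha)$ by a bound of order $U+U^2/\alpha$, valid up to a fixed depth. We find the constant in the second term within a factor of two. We also identify $c_*$ as the threshold weight for a quadratic term that removes the dependence on $\alpha$. Around a cylinder, $c_*$ is positive for every smooth, exponentially stabilizing, translation-invariant velocity tracker of a torque-actuated quadrotor.

The closest precedent for the quadratic term is the filter of Seiler, Jankovic and Hellstrom [8], derived from integral quadratic constraints. There it comes with a constant margin, which vanishes only as the quadratic weight tends to infinity. Our tools are classical: the Kalman–Yakubovich–Popov (KYP) lemma [9], averaging as in vibrational control [10], and a predicted rest position similar to the capture point [11]. Negative imaginary systems were introduced in [12].

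## II. Preliminaries and Problem Formulation

**Notation:** We write $|\cdot|$ for the Euclidean norm and its induced norm, $b^*$ for the conjugate transpose, and $r_+=\max\{r,0\}$. The imaginary part of a matrix is taken entrywise. Smooth means $C^\infty$.

**Models:** The FOM, in closed loop with its tracker, is
$$\dot y=\psi(y,z),\qquad \dot z=\varphi(y,z,u),\tag{1}$$
with $\psi,\varphi$ smooth. Here $y\in\mathbb R^n$ is the reduced-order state, $z$ collects all other states, and $u\in\mathbb R^m$, $m\ge2$, is the command. The system is *at rest* when $z=0$. Let $A(y)=\partial_z\varphi$, $B(y)=\partial_u\varphi$ and $C(y)=\partial_z\psi$, evaluated at $z=0$, $u=0$.

**Assumption 1.** For all $y$, we have $\psi(y,0)=0$, $\varphi(y,0,0)=0$, and $A(y)$ is Hurwitz. There are $\kappa,\bar U>0$ such that $z(0)=0$ and $\sup|u|\le U\le\bar U$ imply $\sup|z|\le\kappa U$.

The last condition follows from the others when $\varphi$ does not depend on $y$ [13, Thm. 5.1]. Put
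$$G_y(s)=C(sI-A)^{-1}B,\qquad g(y)=G_y(0),\qquad E(y)=CA^{-1}.$$
The ROM is $\dot y=g(y)u$. We call (1) a *velocity tracker* if $\psi,\varphi$ do not depend on $y$ and $G(0)=I$. Its ROM is a single integrator.

**Safety:** The constraint is $h(y)\ge0$. Let $\Sigma=\{h=0\}$ and $a(y)=g(y)^\top\nabla h(y)$.

**Assumption 2.** The function $h$ is smooth, $\{|h|\le\bar d\}$ is compact for some $\bar d>0$, $\Sigma$ is nonempty, and $a\ne0$ on $\Sigma$.

The filter returns the command closest to the operator's that satisfies
$$a(y)\cdot u\ \ge\ -\alpha h(y)+\frac1\varepsilon|a(y)|^2+c|u|^2,\tag{2}$$
where $\alpha>0$, $\varepsilon\in(0,\infty]$ and $c\ge0$. The joystick experiment in [3] uses $c=0$. For $c>0$ the feasible set, when nonempty, is a ball, so the filter remains explicit. Any signal satisfying (2) passes through the filter unchanged.

**Definition 1.** A trajectory of (1) is *admissible at speed $U$* if it starts at rest with $h(y(0))\ge0$ and its measurable command satisfies (2) and $|u|\le U$. The *worst violation* $D(\alpha,U)$ is the supremum of $-h(y(t))$ over all such trajectories and times, with $\varepsilon=\infty$.

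Upper bounds on $D$ also apply to finite $\varepsilon$. We will use the strict KYP lemma, which needs no controllability.

**Theorem 1** ([9])**.** *Let $A$ be Hurwitz and $\Theta$ real symmetric, and put $Z(\omega)=\begin{bmatrix}(i\omega I-A)^{-1}B\\ I\end{bmatrix}$. If $Z(\omega)^*\Theta Z(\omega)\succ0$ for all $\omega\in\mathbb R\cup\{\infty\}$, then there is a real symmetric $P$ for which the form $(z,u)^\top\Theta(z,u)+2z^\top P(Az+Bu)$ is positive definite.*

## III. The Creep Coefficient

The tracking error is of first order in the command, but its first-order effect on $h$ is a total derivative and does not accumulate. To remove it, note that $X=y-E(y)z$ is, to first order, the position where the system stops if the joystick is released. Expanding $h(X)$ suggests the function
$$W(y,z)=h(y)-\nabla h(y)^\top E(y)z.$$
Along (1), the part of $\dot W$ that is linear in $(z,u)$ is $\nabla h^\top[Cz-E(Az+Bu)]=a\cdot u$. Taylor's theorem therefore gives
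$$\dot W=a(y)\cdot u+q_y(z,u)+O(|z|^3+|u|^3),\tag{3}$$
uniformly on compact sets. Here $q_y(z,u)=(z,u)^\top Q(y)(z,u)$, with $Q$ smooth and symmetric. Only this quadratic term can produce a drift of order $U^2$ against the filter.

**Definition 2.** Let $M_y(\omega)=-Z_y(\omega)^*Q(y)Z_y(\omega)$, with $Z_y$ formed from $A(y),B(y)$ as in Theorem 1. The *creep coefficient* is
$$c_*=\sup\{\,b^*M_p(\omega)b:\ p\in\Sigma,\ \omega>0,\ b\in\mathbb C^m,\ |b|=1,\ a(p)^\top b=0\,\}.$$

It is finite because $M$ is continuous on the compact set $\Sigma\times(\mathbb R\cup\{\infty\})$. For velocity trackers it couples the curvature of $h$ with the phase of $G$.

**Lemma 1.** *For a velocity tracker,*
$$b^*M_p(\omega)b=\frac{\operatorname{Im}\big(b^*\nabla^2h(p)G(i\omega)b\big)}{\omega}-\nabla h(p)\cdot r(b,\omega),\tag{4}$$
*where $r(b,\omega)\in\mathbb R^n$ does not depend on $p$ and is zero if (1) is linear.*

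*Proof.* Let $H=\nabla^2h(p)$, and let $\chi(z,u)$ be the quadratic Taylor term of $\psi-E\varphi$. Differentiating $W$ gives
$$q_p(z,u)=\nabla h(p)\cdot\chi(z,u)-(Cz)^\top HEz.$$
The first term yields $r$. For $z=(i\omega I-A)^{-1}Bb$ we have $Cz=Gb$. Multiplying $i\omega z=Az+Bb$ by $E$ gives $Ez=(G-I)b/(i\omega)$. Since $(Gb)^*HGb$ is real, $\operatorname{Re}[(Cz)^*HEz]=\operatorname{Im}(b^*HGb)/\omega$. ∎

**Lemma 2.** *Let a velocity tracker satisfy $G(s)=O(s^{-3})$ as $s\to\infty$. If it is linear, or if $h(-y)=h(y)$ for all $y$, then $c_*>0$.*

*Proof.* At a point $p\in\Sigma$ farthest from the origin, the second fundamental form of $\Sigma$ is definite. For a real unit tangent vector $f$, the stable rational function $k(s)=f^\top\nabla^2h(p)G(s)f$ thus has $k(0)\neq0$. Cauchy's theorem, applied to $sk(s)=O(s^{-2})$ in the right half-plane, gives
$$\int_0^\infty\omega\operatorname{Im}k(i\omega)\,d\omega=0.$$
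If the integrand vanished identically, then $k(s)=k(-s)$, so $k$ would have no poles and would be zero. Hence the first term of (4) is positive for $b=f$ and some $\omega>0$. This settles the linear case. If $h$ is even, replacing $p$ by $-p$ preserves the first term and reverses the second, so (4) is positive at one of the two points. ∎

**Example 1.** Consider a quadrotor with planar position $y$ and the cylindrical obstacle $h(y)=|y|^2-R^2$, as in [3]. We take thrust and torque as its physical inputs, whereas [3] uses thrust and angular velocity. Equip it with any smooth, possibly dynamic, controller that makes it a velocity tracker satisfying Assumption 1. In the linearization at hover, three integrators separate torque from planar velocity. Thus $G(s)=O(s^{-3})$, and Lemma 2 gives $c_*>0$ however the controller is tuned.

## IV. Safety-Critical Control at Arbitrary Gains

The full-order barrier of [3] subtracts a nonnegative simulation function from $h$. We instead add to $W$ a quadratic form with no sign requirement.

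**Lemma 3.** *For every $c'>c_*$ there are $N,d,r_0>0$, with $d\le\bar d$, and a smooth symmetric $P(y)$ such that $\mathcal B=W+z^\top P(y)z$ satisfies*
$$\dot{\mathcal B}\ \ge\ a\cdot u-N(a\cdot u)^2-c'|u|^2\tag{5}$$
*whenever $|h(y)|\le d$ and $|z|,|u|\le r_0$.*

*Proof.* We first use Finsler's compactness argument to find $N$ such that
$$c'I+Na(p)a(p)^\top-M_p(\omega)\succ0\quad\text{on }\Sigma\times(\mathbb R\cup\{\infty\}).$$
If there were none, we could take counterexamples with unit vectors and $N\to\infty$. A subsequence would converge to $(p,\omega,b)$ with $a(p)^\top b=0$ and $b^*M_p(\omega)b\ge c'$. This is impossible, because the bound $c_*$ extends to all $\omega\in\mathbb R\cup\{\infty\}$ by conjugation and continuity.

For each $p\in\Sigma$, Theorem 1 now gives a matrix $P$ for which
$$q_y(z,u)+c'|u|^2+N(a\cdot u)^2+2z^\top P(Az+Bu)\tag{6}$$
is positive definite at $y=p$. This property is open in $y$ and convex in $P$. A partition of unity therefore gives a smooth $P(y)$ with the same property near $\Sigma$. By compactness, for small $d$ there is $\gamma>0$ such that (6) is at least $\gamma(|z|^2+|u|^2)$ on $\{|h|\le d\}$.

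Since $\dot y=O(|z|)$, the derivative of $z^\top P(y)z$ is $2z^\top P(Az+Bu)+O(|z|^3+|u|^3)$. Add this to (3), and choose $r_0$ so that $\gamma(|z|^2+|u|^2)$ dominates the cubic remainders. ∎

We can now state the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $c\ge0$ and $\eta>0$. There are $U_0,d,\ell>0$ such that, for all $U\in(0,U_0]$ and all $\alpha>0$,*
$$\min\Big\{d,\ \frac{(c_*-c-\eta)_+U^2}{2\alpha}\Big\}\ \le\ \min\{d,\,D(\alpha,U)\}\ \le\ \frac{(c_*-c+\eta)_+U^2}{\alpha}+\ell U.\tag{7}$$
*In particular, taking $\eta<|c-c_*|$ gives the following.*

1. *If $c>c_*$, then $\sup_{\alpha>0}D(\alpha,U)\le\ell U$ for all sufficiently small $U$.*
2. *If $c<c_*$, then for every $U>0$ we have $D(\alpha,U)\ge d$ for all sufficiently small $\alpha$.*

In the first case there is neither a gain condition nor a factor $1/\alpha$. In the second, the factor is real, and no speed limit keeps the violation below $d$ at all gains. An oscillation along the boundary produces an inward drift of order $U^2$, which the filter opposes only through the term $\alpha|h|$.

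*Proof.* If (7) holds for some $d$, it holds for every smaller $d$. We may therefore prove the two inequalities with different constants.

*Upper bound.* Apply Lemma 3 with $c'=c_*+\eta/2$. By Assumption 1, for small $U$ inequality (5) holds along admissible trajectories while $|h|\le d$. There we also have $|\mathcal B-h|\le\ell U/2$, with $\ell$ independent of $U$ and $\alpha$.

Put $\theta=NU\max_{|h|\le d}|a|$. Choose $U_0$ so that $\theta<1$ and $c'\le(1-\theta)(c_*+\eta)$ for all $U\le U_0$. Wherever $|h|\le d$ and $a\cdot u\ge0$, (5) gives
$$\dot{\mathcal B}\ge(1-\theta)\big[a\cdot u-(c_*+\eta)|u|^2\big].\tag{8}$$
Let $d_1=(c_*-c+\eta)_+U^2/\alpha$. If $-d\le h\le-d_1$, then (2) gives $a\cdot u\ge\alpha d_1+c|u|^2\ge0$. Hence (8) applies and $\dot{\mathcal B}\ge0$.

There is nothing to prove if $d_1+\ell U\ge d$. Otherwise, suppose that $h$ first reaches a value $-d_2$ with $d_1+\ell U<d_2\le d$ at time $t_1$. Let $t_0<t_1$ be the last earlier time at which $h=-d_1$. Then $\mathcal B$ is nondecreasing on $[t_0,t_1]$, so $-d_2\ge-d_1-\ell U$, a contradiction.

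*Lower bound.* Since $D\ge0$, we may assume $\sigma:=c_*-c-\eta>0$. Choose $p,\omega,b$ as in Definition 2 with $c_1:=b^*M_p(\omega)b>c+\sigma$. Then choose $\nu\in(\sigma,c_1-c)$ and $\beta\in(0,1)$ with $\beta^2\nu>\sigma$.

Let $w(t)=\operatorname{Re}(be^{i\omega t})$. It satisfies $|w|\le1$ and $a(p)\cdot w=0$, and the mean of $|w|^2$ is $1/2$. Let $\Pi(y)$ be the orthogonal projection onto $a(y)^\perp$. Start at rest at $p$, put $\delta=\beta U$, and apply
$$u=\delta\,\Pi(y)w(t)+\delta^2\Big(c|w(t)|^2+\frac\nu2\Big)\frac{a(y)}{|a(y)|^2}.\tag{9}$$

We follow the solution while $|y-p|\le\rho$, where $\rho$ is small enough that $a\neq0$ on this ball. The constants in the $O(\cdot)$ terms below do not depend on $t$, or on $\rho$ and $\delta$ once these are small.

By orthogonality, $|u|^2\le\delta^2|w|^2+O(\delta^4)$. For small $U$ we thus have
$$|u|\le U,\qquad a\cdot u-c|u|^2\ge\frac{\nu\delta^2}{2}-O(\delta^4)\ge\frac{\sigma U^2}{2}.\tag{10}$$
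Assumption 1 gives $z=O(\delta)$. Since $\Pi(y)w=w+O(\rho)$,
$$\dot z=A(p)z+\delta B(p)w+O(\rho\delta+\delta^2).$$
As $A(p)$ is Hurwitz, $z=\delta z_1+O(\rho\delta+\delta^2)$, where $z_1$ is $\operatorname{Re}\big((i\omega I-A(p))^{-1}B(p)be^{i\omega t}\big)$ plus an exponentially decaying term. Substitution in (3) gives
$$\dot W=\delta^2\Big[c|w|^2+\frac\nu2+q_p(z_1,w)+O(\rho+\delta)\Big].$$
The first three terms in the bracket equal the constant $(c+\nu-c_1)/2=:-2\gamma<0$ plus a function with bounded primitive. Fix $\rho$ so that the error term is at most $\gamma$ for all small $\delta$. Since $W(0)=0$ and $h-W=O(\delta)$, integration gives
$$h(y(t))\le O(\delta)-\gamma\delta^2t.\tag{11}$$

It remains to show that $y$ stays in the ball long enough. The point $X=y-E(y)z$ satisfies
$$\dot X=g(y)u+O(\delta^2)=\delta\, g(y)\Pi(y)w+O(\delta^2).$$
The function $w$ has a bounded primitive, and $\dot y=O(\delta)$. Integrating by parts and using $X-y=O(\delta)$, we obtain $|y(t)-p|\le L(\delta+\delta^2t)$ for a constant $L$.

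For small $\delta$, the solution therefore exists and stays in the ball until $T=\rho/(2L\delta^2)$. By (11), $h(y(T))\le-d$ with $d=\gamma\rho/(4L)$, which does not depend on $U$ or $\alpha$. By (10), the trajectory is admissible with $\varepsilon=\infty$ as long as $-\alpha h\le\sigma U^2/2$. Stopping it when $-h$ first equals $\min\{d,\sigma U^2/(2\alpha)\}$ completes the proof. ∎

**Remark 1.** Let $c>c_*$, $\eta<c-c_*$, $U\le U_0$ and $\ell U\le d$. By (8), $\dot{\mathcal B}\ge0$ wherever $|h|\le d$ and $a\cdot u\ge c|u|^2$. Suppose this last inequality is enforced on $\{h\le\ell U\}$, with $|u|\le U$. The same argument then shows that $h\ge0$ for all time, from any rest state with $h\ge\ell U$. The inequality is always feasible, since $u=0$ satisfies it. It also survives scaling $u$ down to meet the speed limit.

**Remark 2.** The factor two in (7) is the ratio of peak to mean power of a sinusoid. If $c_*$ can be approached by vectors with $b^\top b=0$, then $|w|^2\equiv1/2$. We may then take $\delta=\sqrt2\beta U$, and the factor disappears. This occurs for a ball in dimension $n\ge3$ and a linear velocity tracker whose $G$ is a scalar function times $I$.

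Theorem 2 is limited to low speeds and a fixed depth, and its dichotomy omits $c=c_*$. For a ball and a symmetric linear tracker, all three restrictions can be removed.

**Theorem 3.** *Let $h(y)=|y|^2-R^2$ with $n\ge2$, and let (1) be a stable linear velocity tracker with $G(s)=G(s)^\top$. Then*
$$c_*=2\sup_{\omega>0}\frac{\lambda_{\max}(\operatorname{Im}G(i\omega))}{\omega}\ \ge0.\tag{12}$$
*Put $K(t)=-Ee^{At}B$ and $k_j=\int_0^\infty t^j|K(t)|\,dt$.*

1. *If $c\ge c_*$, then for all $\alpha$, $\varepsilon$ and $U$, every admissible trajectory satisfies $|y|\ge R-(2k_0+\sqrt{2k_1})U$.*
2. *If $c<c_*$, then for all $U>0$ and $\rho\in(0,R)$ there is $\alpha_0>0$ with the following property. From every initial distance $|y(0)|\ge R$, some trajectory reaches $|y|\le\rho$ and is admissible at speed $U$ for all $\alpha\le\alpha_0$ and $\varepsilon\in[4/\alpha,\infty]$.*

By (12), $c_*=0$ exactly when $\operatorname{Im}G(i\omega)\preceq0$ for all $\omega>0$. This is the negative imaginary property [12]. For scalar $G$, it says that the phase lag lies between $0^\circ$ and $180^\circ$ at all frequencies.

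The range of $\varepsilon$ in part 2 includes every tuning that permits hovering, because for $\alpha\varepsilon\le4$ the command $u=0$ violates (2) at every position. Thus, if such a tracker is not negative imaginary, the filter of [3] with a small gain either forbids hovering everywhere or lets the operator through. This is consistent with [3, Thm. 2], which concerns an inflated set.

*Proof.* By symmetry of $G$, (4) equals $2b^*(\operatorname{Im}G)b/\omega$. Every real unit vector is tangent to $\Sigma$ somewhere, and $G(i\omega)\to0$ as $\omega\to\infty$. This gives (12).

From rest we have $X=y+K*u$, where $*$ denotes convolution, and $\dot X=u$ exactly. Hence
$$\frac{d}{dt}|X|^2=2y\cdot u+2u\cdot(K*u).\tag{13}$$
The Fourier transform of $K$ is $(I-G(i\omega))/(i\omega)$, whose Hermitian part is $-\operatorname{Im}G(i\omega)/\omega$.

*Part 1.* Suppose $|y(t_1)|<R$, and let $t_0<t_1$ be the last earlier time at which $|y|=R$. On $[t_0,t_1]$, (2) gives $2y\cdot u\ge c|u|^2$. Let $u_0$ and $u_1$ be the restrictions of $u$ to $[0,t_0)$ and $[t_0,t_1]$, extended by zero. Plancherel's theorem and $c\ge c_*$ give
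$$\int_{t_0}^{t_1}\big(c|u_1|^2+2u_1\cdot(K*u_1)\big)\,dt\ge0.$$
The contribution of the past satisfies
$$\Big|\int_{t_0}^{t_1}u_1\cdot(K*u_0)\,dt\Big|\le U^2\int_{t_0}^\infty\!\int_{-\infty}^{t_0}|K(t-s)|\,ds\,dt=k_1U^2.$$
Integrating (13) gives $|X(t_0)|^2\le|X(t_1)|^2+2k_1U^2$, so $|X(t_0)|\le|X(t_1)|+\sqrt{2k_1}\,U$. The claim follows from $|X-y|\le k_0U$.

*Part 2.* Choose $\omega>0$ and a real unit vector $f$ such that
$$\sigma:=\frac{2f^\top\operatorname{Im}G(i\omega)f}{\omega}-c>0.$$
Take a unit vector $e\perp f$ and start at rest at $|y(0)|e$. While $e\cdot y\ge\rho/2$, apply
$$u=\delta\cos(\omega t)f+\mu e,\qquad \mu=\frac{c\delta^2\cos^2\omega t+\sigma\delta^2/4-2\delta\cos(\omega t)\,f\cdot y}{2\,e\cdot y}.$$

As long as $|\mu|\le\delta$, we have $|X-y|\le2k_0\delta$. The component of $X$ orthogonal to $e$ is $\delta\sin(\omega t)f/\omega$, so that of $y$ has norm at most $(1/\omega+2k_0)\delta$. It follows that $\mu=O(\delta^2)$, uniformly in $t$ and $|y(0)|$. For small $\delta$, the inequality $|\mu|<\delta$ holds initially and therefore persists. Equation (13) becomes
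$$\frac{d}{dt}|X|^2=\delta^2\Big[c\cos^2\omega t+\frac\sigma4+2\cos\omega t\int_0^tf^\top K(s)f\cos\omega(t-s)\,ds+O(\delta)\Big].$$
The first three terms in the bracket have mean $c/2+\sigma/4-(\sigma+c)/2=-\sigma/4$.

Since $|X|^2$ cannot become negative, for small $\delta$ the solution reaches $e\cdot y=\rho/2$ in finite time. Choose $\delta$ also so that $2\delta\le U$, $(1/\omega+2k_0)\delta\le\rho/2$ and $c\mu^2\le\sigma\delta^2/8$. Then $|y|\le\rho$ at that time, and throughout the motion
$$|u|\le U,\qquad 2y\cdot u-c|u|^2=\sigma\delta^2/4-c\mu^2\ge\sigma\delta^2/8.$$
For $\varepsilon\ge4/\alpha$ we have $-\alpha h+|a|^2/\varepsilon\le\alpha R^2$. Hence (2) holds for all $\alpha\le\alpha_0:=\sigma\delta^2/(8R^2)$. ∎

**Example 2.** We return to the quadrotor of Example 1, with $c=0$ and $\varepsilon=\infty$. For each tracker there, Theorem 2 gives a depth $d>0$ that the operator can reach at any speed limit, once $\alpha$ is small enough. This holds for the nonlinear model. By (10), the command that does so points strictly away from the obstacle at every instant. At low speed, any $c>c_*$ together with the margin of Remark 1 restores safety.

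## V. Analytical Demonstrations

We now evaluate (4) for linear trackers and exhibit three separate causes of creep.

**Phase lag.** Let $h=|y|^2-R^2$ and $G(s)=(1+\tau s)^{-j}I$, and put $x=\omega\tau$. For $j=1,2,3$, the scalar factor of $\operatorname{Im}G(i\omega)/\omega$ is, respectively,
$$-\frac{\tau}{1+x^2},\qquad-\frac{2\tau}{(1+x^2)^2},\qquad\frac{\tau(x^2-3)}{(1+x^2)^3}.$$
One or two lags give $c_*=0$, so the standard filter has violation $O(U)$ uniformly in the gain. Three lags give $c_*=\tau/54$, attained at $\omega=\sqrt5/\tau$. This tracker has a monotone step response, yet small gains let the operator approach the center of the obstacle. By Theorem 3, $\tau/54$ is exactly the least weight $c$ that prevents this at low speed.

**Concavity.** Let $h=R^2-|y|^2$, which confines the robot to a ball, and let $G(s)=(1+\tau s)^{-1}I$. Then
$$c_*=\sup_{\omega>0}\frac{2\tau}{1+\omega^2\tau^2}=2\tau.$$
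A single lag is enough to cause creep through a circular fence.

**Unequal axes.** Let $n=3$ and $G(s)=(I+sT)^{-1}$ with $T=\operatorname{diag}(\tau_1,\tau_1,\tau_2)$. Take a smooth bounded rod whose middle section is a cylinder of radius $R$ with axis $(1,0,-1)$. Let $h$ be the signed distance near its surface.

Where the normal is $(0,1,0)$, we have $\nabla^2h=ff^\top/R$ with $f=(1,0,1)/\sqrt2$. For a real unit tangent vector $b$, (4) tends to $-(f\cdot b)(Tf\cdot b)/R$ as $\omega\to0$. Maximizing over $b$ gives
$$c_*\ge\frac{|Tf|-f\cdot Tf}{2R}=\frac1{2R}\left(\sqrt{\frac{\tau_1^2+\tau_2^2}{2}}-\frac{\tau_1+\tau_2}{2}\right).$$
This is positive whenever $\tau_1\ne\tau_2$. The tracker is negative imaginary and the rod can be convex, so the criterion of Theorem 3 does not extend from balls to all convex obstacles.

## VI. Conclusions

For smooth systems started from rest and commanded at low speed, the $1/\alpha$ growth in reduced-order safety certificates reflects a real drift when $c_*>0$. A quadratic term in the filter removes it if its weight exceeds $c_*$, and does not if its weight is smaller. We settled the borderline weight, and arbitrary speeds, only for balls and symmetric linear trackers. ROMs with drift and hybrid FOMs, such as the hopping robot of [3], are not covered.

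## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, pp. 3861–3876, 2017.

[2] T. G. Molnar, R. K. Cosner, A. W. Singletary, W. Ubellacker, and A. D. Ames, "Model-free safety-critical control for robotic systems," *IEEE Robot. Autom. Lett.*, vol. 7, no. 2, pp. 944–951, 2022.

[3] M. H. Cohen, N. Csomay-Shanklin, W. D. Compton, T. G. Molnar, and A. D. Ames, "Safety-critical controller synthesis with reduced-order models," arXiv:2411.16479, 2024.

[4] W. D. Compton, M. H. Cohen, and A. D. Ames, "Learning for layered safety-critical control with predictive control barrier functions," arXiv:2412.04658, 2024.

[5] N. Bousias, C. Stamouli, A. Tsiamis, and G. Pappas, "On transferring safety certificates across dynamical systems," arXiv:2602.03987, 2026.

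[6] A. D. Ames, J. Moeller, M. de Sa, and P. Tabuada, "Safety of layered control systems via control barrier morphisms," arXiv:2610.38108, 2026.

[7] S. Di Gregorio, G. Carnevale, and G. Notarstefano, "Singular perturbations for control systems safety," arXiv:2611.01266, 2026.

[8] P. Seiler, M. Jankovic, and E. Hellstrom, "Control barrier functions with unmodeled dynamics using integral quadratic constraints," arXiv:2108.10491, 2021.

[9] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Syst. Control Lett.*, vol. 28, no. 1, pp. 7–10, 1996.

[10] F. Bullo, "Averaging and vibrational control of mechanical systems," *SIAM J. Control Optim.*, vol. 41, no. 2, pp. 542–562, 2002.

[11] J. Pratt, J. Carff, S. Drakunov, and A. Goswami, "Capture point: A step toward humanoid push recovery," in *Proc. IEEE-RAS Int. Conf. Humanoid Robots*, pp. 200–207, 2006.

[12] A. Lanzon and I. R. Petersen, "Stability robustness of a feedback interconnection of systems with negative imaginary frequency response," *IEEE Trans. Autom. Control*, vol. 53, no. 4, pp. 1042–1046, 2008.

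[13] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
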